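\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\diam}{diam}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}

\title[Optimal seminorms for frequency and torsion]{On optimal seminorms for fundamental frequency and torsional rigidity: an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda_H(\Om)$ and $T_H(\Om)$ be the first eigenvalue and the torsional rigidity of a bounded open set $\Om$ relative to a seminorm $H$. Buttazzo and Fernandes Horta showed that, among normalized seminorms, the product $\lambda_H(\Om)\,T_H^q(\Om)$ is minimized by a norm when $q$ is large and maximized by a norm when $q$ is small. We deduce both statements from one pointwise inequality for seminorms and the one-dimensional Poincar\'e inequality. The proof gives explicit ranges of $q$ and an explicit ellipticity bound for every optimizer. We also give a short proof of their characterization of the minimizing quadratic seminorms on an ellipsoid for $q\le1$.
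\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Spectral optimization, anisotropic eigenvalues, torsional rigidity, directional Poincar\'e inequality.

\noindent\textbf{2020 Mathematics Subject Classification:} 49J20, 49J30, 35P15.

\section{Introduction}

Let $\Om$ be a nonempty bounded open subset of $\R^d$. Each seminorm $H$ on $\R^d$ gives an energy $\frac12\int_\Om H^2(\nabla u)\,dx$ on $H^1_0(\Om)$, and with it a \emph{first eigenvalue} and a \emph{torsional rigidity}:
\[
\lambda_H(\Om)=\inf_{u\in H^1_0(\Om)\setminus\{0\}}\frac{\int_\Om H^2(\nabla u)\,dx}{\int_\Om u^2\,dx},
\qquad
T_H(\Om)=\sup_{u\in H^1_0(\Om)\setminus\{0\}}\frac{\big(\int_\Om u\,dx\big)^2}{\int_\Om H^2(\nabla u)\,dx}.
\]
We are concerned with the extremal values of
\[
F_{q,\Om}(H)=\lambda_H(\Om)\,T_H^q(\Om)
\qquad\text{under the constraint}\qquad
\|H\|:=\max_{|\xi|=1}H(\xi)=1.
\]
For $q>0$ the two factors move in opposite directions as $H$ grows. The admissible class is compact, but it contains degenerate seminorms, at which $\lambda_H(\Om)$ can be discontinuous \cite[Example 3.3]{BH}. Thus even the existence of an optimizer needs an argument.

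Products of this kind were optimized with respect to the domain in \cite{BBP,BrBP}, and the eigenvalue alone was optimized with respect to $H$ in \cite{HM1,HM2}. The problem above was introduced by Buttazzo and Fernandes Horta \cite{BH}. Their main result is that, on every bounded domain, $F_{q,\Om}$ attains its minimum at a norm for all large $q$, and its maximum at a norm for all small $q$ \cite[Theorems 4.2 and 4.3]{BH}. They complement it by solving the minimization problem for $q\le1$ when $\Om$ is an ellipsoid and $H^2$ is a quadratic form; there the minimum is attained at a seminorm of rank one \cite[Theorem 4.6]{BH}. Our goal is to give short, self-contained proofs of these three theorems.

The existence proof in \cite{BH} compares $H$ with the Euclidean norm, and separates the latter from the degenerate seminorms by contradiction. It relies on a semicontinuity theorem, on the solution of the extremal problem for $\lambda_H$, and on the rigidity of the Euclidean norm as an extremizer, which is stated there under the Wiener condition \cite[Theorems 3.1 and 2.8--2.10]{BH}. We keep the comparison with the Euclidean norm, and replace these ingredients by the inequality
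\begin{equation}\label{point}
\langle\xi,v\rangle^2\le H^2(\xi)\le\big(1+H(e)\big)^2|\xi|^2-\langle\xi,e\rangle^2\qquad(\xi\in\R^d),
\end{equation}
where $\|H\|=1$, and $v$ and $e$ are a maximum and a minimum point of $H$ on the unit sphere. Once integrated, it bounds $H(e)$ from below for every $H$ that does at least as well as the Euclidean norm. No regularity or connectedness of $\Om$ is involved, and the thresholds for $q$ are explicit.

For ellipsoids, the proof in \cite{BH} computes the torsion in rank one by slicing, treats norms by a change of variables, and reaches the intermediate ranks through continuity theorems and degenerating sequences of ellipsoids. We observe that Saint-Venant's classical paraboloid (see \cite{PS}) is extremal for the torsion of every nonzero quadratic seminorm, degenerate or not. One integration by parts then covers all ranks.

Several of our tools come from earlier work. The directional Poincar\'e inequality is classical; see for instance \cite[Lemma 1]{HJM}. Fernandes Horta and Montenegro bound $\lambda_H$ from below by comparison with a seminorm of rank one in \cite{HM1,HM2}. They also use a directional Poincar\'e constant to obtain an eigenvalue gap for quadratic forms in the plane \cite[Theorem 3.5]{HM1}, which is the closest antecedent we know of the upper bounds in Proposition~\ref{bounds}. The idea of adding directional eigenvalue bounds on an ellipsoid is taken from \cite[Proposition 4.5]{BH}.

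Sections \ref{s_prel} and \ref{s_bounds} contain the estimates, and Section \ref{s_opt} the three theorems. The last section includes an extension to energies with $p$-growth.

\section{Preliminary results}\label{s_prel}

We follow the notation of \cite{BH}. The set $\HH$ of seminorms on $\R^d$ carries the distance $\|G-H\|=\max_{|\xi|=1}|G(\xi)-H(\xi)|$. Its subset $\HH_k$ consists of the seminorms whose kernel has codimension $k$, so that $\HH_d$ is the set of norms, and $\QQ$ consists of those whose square is a quadratic form. For any of these classes $X$ we put $\s(X)=\{H\in X:\|H\|=1\}$. The elements of $\s(\HH_1)$ are the seminorms $H_v(\xi)=|\langle\xi,v\rangle|$ with $|v|=1$. The Euclidean norm is denoted by $\Eu$ or $|\cdot|$, and its eigenvalue and torsion by $\lambda(\Om)$ and $T(\Om)$. Finally, $\partial_vu=\langle\nabla u,v\rangle$.

\begin{lema}\label{poinc}
Let $N$ be a norm on $\R^d$ and let $D$ be the diameter of $\Om$ with respect to $N$. Then
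\[
\int_\Om(\partial_vu)^2\,dx\ge\frac{\pi^2N^2(v)}{D^2}\int_\Om u^2\,dx
\qquad\text{for all }v\in\R^d,\ u\in H^1_0(\Om).
\]
\end{lema}

\begin{proof}
We may assume $v\ne0$ and, by density, $u\in C_c^\infty(\Om)$. For $y\in v^\perp$, the function $f(t)=u(y+tv)$ vanishes outside an interval of length $\ell=D/N(v)$, so $\int(f')^2\,dt\ge\pi^2\ell^{-2}\int f^2\,dt$. Now integrate in $y$.
\end{proof}

The next proposition is used only for Theorem \ref{ell}. In suitable orthonormal coordinates, an ellipsoid with semi-axes $a_1,\dots,a_d$ is
\begin{equation}\label{defE}
E=\{x\in\R^d: N(x)<1\},\qquad N^2(x)=\sum_{i=1}^d\frac{x_i^2}{a_i^2}.
\end{equation}

\begin{propo}\label{trace}
Let $H^2(\xi)=\sum_{j=1}^k\langle\xi,v_j\rangle^2$, with $k\ge1$ and all $v_j\ne0$, and let $\sigma=\sum_{j=1}^kN^2(v_j)$. Then
\[
T_H(E)=\frac{|E|}{(d+2)\,\sigma},\qquad\lambda_H(E)\ge\frac{\pi^2}{4}\,\sigma,
\]
and the inequality is an equality when $k=1$.
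\end{propo}

\begin{proof}
The function $w=1-N^2$ belongs to $H^1_0(E)$ and satisfies $\partial_v^2w=-2N^2(v)$ for every $v$. Integrating by parts,
\[
2\sigma\int_Eu\,dx=\sum_{j=1}^k\int_E\partial_{v_j}w\,\partial_{v_j}u\,dx\qquad\text{for all }u\in H^1_0(E).
\]
By the Cauchy--Schwarz inequality, the quotient defining $T_H(E)$ is therefore largest at $u=w$. The same identity gives $\int_EH^2(\nabla w)\,dx=2\sigma\int_Ew\,dx$. Since $|\{w>t\}|=(1-t)^{d/2}|E|$ for $0<t<1$, we get
\[
T_H(E)=\frac1{2\sigma}\int_Ew\,dx=\frac{|E|}{2\sigma}\int_0^1(1-t)^{d/2}\,dt=\frac{|E|}{(d+2)\,\sigma}.
\]

The diameter of $E$ with respect to $N$ is $2$. Applying Lemma \ref{poinc} to each $v_j$ and adding, we obtain $\lambda_H(E)\ge\pi^2\sigma/4$.

Let now $k=1$ and $0<\ell<1/N(v_1)$, so that the segment $[-\ell v_1,\ell v_1]$ lies in $E$. For $y\in v_1^\perp$, put $u(y+tv_1)=\psi(y)\cos\frac{\pi t}{2\ell}$ if $|t|\le\ell$, and $u(y+tv_1)=0$ otherwise, where $\psi\not\equiv0$ is smooth and supported close enough to $0$. Then $u\in H^1_0(E)$, and its Rayleigh quotient is $\pi^2/(4\ell^2)$. Letting $\ell\to1/N(v_1)$ gives $\lambda_H(E)\le\pi^2\sigma/4$.
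\end{proof}

\section{Bounds and continuity properties}\label{s_bounds}

For $H\in\s(\HH)$ we set
\[
\kappa(H)=\min_{|\xi|=1}H(\xi),\qquad A(H)=\frac{\lambda_H(\Om)}{\lambda(\Om)},\qquad B(H)=\frac{T(\Om)}{T_H(\Om)}.
\]
Thus $H$ is a norm exactly when $\kappa(H)>0$. We also fix the positive constants
\[
\mu=\frac{\pi^2}{(\diam\Om)^2},\qquad\alpha=\frac{\mu}{\lambda(\Om)},\qquad\beta=\frac{\mu\,T(\Om)}{|\Om|}.
\]

\begin{propo}\label{bounds}
For every $H\in\s(\HH)$,
\[
\alpha\le A(H)\le\big(1+\kappa(H)\big)^2-\alpha,
\qquad
\beta\le B(H)\le\big(1+\kappa(H)\big)^2-\beta.
\]
\end{propo}

\begin{proof}
Write $\kappa=\kappa(H)$ and take unit vectors $v,e$ with $H(v)=1$ and $H(e)=\kappa$. We first check \eqref{point}. By the Hahn--Banach theorem there is $z\in\R^d$ with $\langle v,z\rangle=1$ and $|\langle\xi,z\rangle|\le H(\xi)\le|\xi|$ for all $\xi$. Then $|z|\le1$, so $z=v$, and the left inequality follows. For the right one, write $\xi=\eta+te$ with $\eta\perp e$. Then $H(\xi)\le|\eta|+\kappa|t|$, whence
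\[
H^2(\xi)+t^2\le|\xi|^2+2\kappa|\eta||t|+\kappa^2t^2\le(1+\kappa)^2|\xi|^2.
\]

Now put $\xi=\nabla u$ in \eqref{point}, integrate, and apply Lemma \ref{poinc} with $N=\Eu$ in the directions $v$ and $e$. For every $u\in H^1_0(\Om)$ this gives
\begin{equation}\label{integr}
\mu\int_\Om u^2\,dx\le\int_\Om H^2(\nabla u)\,dx\le(1+\kappa)^2\int_\Om|\nabla u|^2\,dx-\mu\int_\Om u^2\,dx.
\end{equation}
We take the infimum first under the constraint $\int_\Om u^2\,dx=1$, and then under the constraint $\int_\Om u\,dx=1$, which implies $\int_\Om u^2\,dx\ge1/|\Om|$. The results are
\[
\mu\le\lambda_H(\Om)\le(1+\kappa)^2\lambda(\Om)-\mu,
\qquad
\frac{\mu}{|\Om|}\le\frac1{T_H(\Om)}\le\frac{(1+\kappa)^2}{T(\Om)}-\frac{\mu}{|\Om|},
\]
which are the stated bounds.
\end{proof}

Continuity will be needed only away from the degenerate seminorms, where it is immediate.

\begin{lema}\label{compact}
For every $\delta>0$ and $q\in\R$, the set $K_\delta=\{H\in\s(\HH):\kappa(H)\ge\delta\}$ is compact and $F_{q,\Om}$ is continuous on it.
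\end{lema}

\begin{proof}
The elements of $K_\delta$ are $1$-Lipschitz and vanish at the origin, and the conditions defining $K_\delta$ pass to locally uniform limits. Hence $K_\delta$ is compact by the Arzel\`a--Ascoli theorem. If $G,H\in K_\delta$ and $c=1+\|G-H\|/\delta$, then $G\le cH$ and $H\le cG$. So $\lambda_G(\Om)/\lambda_H(\Om)$ and $T_G(\Om)/T_H(\Om)$ lie in $[c^{-2},c^2]$, which proves continuity.
\end{proof}

\section{On the optimal seminorms}\label{s_opt}

The optimal values to be studied are
\[
m_q(\Om)=\inf_{\s(\HH)}F_{q,\Om},\qquad M_q(\Om)=\sup_{\s(\HH)}F_{q,\Om},\qquad\tilde m_q(\Om)=\inf_{\s(\QQ)}F_{q,\Om}.
\]
For the first two we use the identity
\begin{equation}\label{ratio}
\frac{F_{q,\Om}(H)}{F_{q,\Om}(\Eu)}=\frac{A(H)}{B(H)^q}.
\end{equation}
Since $\alpha,\beta>0$, the hypothesis of Theorem \ref{min} holds for all sufficiently large $q$, and that of Theorem \ref{max} holds for all $q$ below some positive number. These two theorems therefore contain \cite[Theorems 4.2 and 4.3]{BH}.

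\begin{teor}\label{min}
Let $\Om\subset\R^d$ be a nonempty bounded open set, and let $q>0$ satisfy $\alpha^{1/q}+\beta>1$. Then $m_q(\Om)$ is attained, and every minimizer $H$ is a norm, with
\[
\kappa(H)\ge\delta:=\sqrt{\alpha^{1/q}+\beta}-1>0.
\]
In particular, $m_q(\Om)=\min_{\s(\HH_d)}F_{q,\Om}$.
\end{teor}

\begin{proof}
If $H\in\s(\HH)$ and $F_{q,\Om}(H)\le F_{q,\Om}(\Eu)$, then \eqref{ratio} and Proposition \ref{bounds} give
\[
\alpha^{1/q}\le A(H)^{1/q}\le B(H)\le\big(1+\kappa(H)\big)^2-\beta,
\]
so $H\in K_\delta$. Thus $\Eu\in K_\delta$, and $F_{q,\Om}>F_{q,\Om}(\Eu)$ on $\s(\HH)\setminus K_\delta$. The minimum over $K_\delta$, which exists by Lemma \ref{compact}, is then the minimum over $\s(\HH)$, and it is not attained outside $K_\delta$.
\end{proof}

\begin{teor}\label{max}
Let $\Om\subset\R^d$ be a nonempty bounded open set, and let $q\in\R$ satisfy $\alpha+\beta^{q_+}>1$, where $q_+=\max\{q,0\}$. Then $M_q(\Om)$ is attained, and every maximizer $H$ is a norm, with
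\[
\kappa(H)\ge\delta:=\sqrt{\alpha+\beta^{q_+}}-1>0.
\]
In particular, $M_q(\Om)=\max_{\s(\HH_d)}F_{q,\Om}$.
\end{teor}

\begin{proof}
Every $H\in\s(\HH)$ satisfies $H\le\Eu$, hence $B(H)\le1$. If $F_{q,\Om}(H)\ge F_{q,\Om}(\Eu)$, then \eqref{ratio} and Proposition \ref{bounds} give
\[
\beta^{q_+}\le B(H)^q\le A(H)\le\big(1+\kappa(H)\big)^2-\alpha,
\]
so $H\in K_\delta$. As before, it suffices to maximize over $K_\delta$, and Lemma \ref{compact} applies.
\end{proof}

We turn to \cite[Theorem 4.6]{BH}. Let $E$ be as in \eqref{defE} and let $a=\max_ia_i$. Every unit vector $e$ satisfies $N(e)\ge1/a$. Equality holds exactly when $e$ is the direction of a longest axis of $E$, that is, when its $i$-th component vanishes whenever $a_i<a$.

\begin{teor}\label{ell}
Let $E$ be an ellipsoid with longest semi-axis $a$, and let $q\le1$. Then
\[
\tilde m_q(E)=\min_{\s(\HH_1)}F_{q,E}=\frac{\pi^2|E|^q}{4(d+2)^q}\,a^{2(q-1)}.
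\]
For $q<1$, the minimizers in $\s(\QQ)$ are exactly the seminorms $H_e$ with $e$ a unit vector along a longest axis. For $q=1$, the minimum is attained at all elements of $\s(\HH_1)$.
\end{teor}

\begin{proof}
Let $H\in\s(\QQ)$. By the spectral theorem, $H^2(\xi)=\sum_{j=1}^k\langle\xi,v_j\rangle^2$ with nonzero orthogonal vectors $v_j$ and $|v_1|=1$. Hence
\[
\sigma=\sum_{j=1}^kN^2(v_j)\ge N^2(v_1)\ge a^{-2},
\]
and $\sigma=a^{-2}$ if and only if $k=1$ and $v_1$ lies along a longest axis. By Proposition \ref{trace},
\[
F_{q,E}(H)\ge\frac{\pi^2|E|^q}{4(d+2)^q}\,\sigma^{1-q}\ge\frac{\pi^2|E|^q}{4(d+2)^q}\,a^{2(q-1)}.
\]
The first inequality is an equality when $k=1$, that is, when $H\in\s(\HH_1)$. The second is an equality if and only if $q=1$ or $\sigma=a^{-2}$. All the assertions follow.
\end{proof}

\section{Final remarks and questions}

\begin{itemize}
\item For $d\ge2$, Proposition \ref{bounds} applied to a degenerate seminorm shows that $\alpha,\beta\le1/2$. The hypotheses of Theorems \ref{min} and \ref{max} then read, respectively,
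\[
q>\frac{\log\alpha}{\log(1-\beta)}\qquad\text{and}\qquad q<\frac{\log(1-\alpha)}{\log\beta}.
\]
For a disc these thresholds are about $2.31$ and $0.47$. We do not claim that they are sharp: on a disc, \cite[Proposition 4.8]{BH} rules out degenerate minimizers as soon as $q>2$.

\item An extension to energies with $p$-growth is proposed in \cite[Section 6]{BH}. For Theorems \ref{min} and \ref{max} it goes as follows. Let $1<p<\infty$, and let $\lambda_{p,H}$ and $1/T_{p,H}$ be the infima of $\int_\Om H^p(\nabla u)\,dx$ over $W^{1,p}_0(\Om)$ under the constraints $\|u\|_p=1$ and $\int_\Om u\,dx=1$, respectively. With $r=\max\{p,2\}$ one has
\[
\|f\|_p^r+\|g\|_p^r\le\big\|(f^2+g^2)^{1/2}\big\|_p^r.
\]
For $p\ge2$ this follows from $|f|^p+|g|^p\le(f^2+g^2)^{p/2}$, and for $p<2$ it is the reverse Minkowski inequality in $L^{p/2}$. Moreover, $\|u\|_p\le D\|\partial_eu\|_p$ for $|e|=1$ and $D=\diam\Om$. So \eqref{point} yields, in place of \eqref{integr},
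\[
D^{-r}\|u\|_p^r\le\|H(\nabla u)\|_p^r\le\big(1+\kappa(H)\big)^r\|\nabla u\|_p^r-D^{-r}\|u\|_p^r.
\]
Taking infima, we recover Proposition \ref{bounds} with the exponent $r$ in place of $2$, for
\[
A=\Big(\frac{\lambda_{p,H}}{\lambda_{p,\Eu}}\Big)^{r/p},\quad
B=\Big(\frac{T_{p,\Eu}}{T_{p,H}}\Big)^{r/p},\quad
\alpha=\big(D^p\lambda_{p,\Eu}\big)^{-r/p},\quad
\beta=\Big(\frac{T_{p,\Eu}}{D^p|\Om|^{p-1}}\Big)^{r/p}.
\]
The rest of the argument is the same, with $c^{\pm p}$ in Lemma \ref{compact} and $r$-th roots in the definitions of $\delta$. Hence $\lambda_{p,H}T_{p,H}^q$ is minimized over $\s(\HH)$ by a norm for large $q$, and maximized by a norm for small $q$.

\item Our argument does not decide the question, raised in \cite{BH}, of whether the optimal norms of Theorems \ref{min} and \ref{max} are Euclidean for extreme values of $q$. Nor do we know whether Theorem \ref{ell} holds with $\s(\HH)$ in place of $\s(\QQ)$, since both parts of Proposition \ref{trace} use that $H^2$ is a sum of squares of linear forms.
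\end{itemize}

\end{document}
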